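# Structural Conditions for Model-based RL Are Necessary: Decoupling, Witness Rank and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Low witness rank and a small Hellinger decoupling coefficient are known to be sufficient for sample-efficient model-based RL. We show that they are also necessary, once we may choose the policy attached to each model. For every finite class $\mathcal M$, the best decoupling coefficient of a policy generator that sees one posterior sample determines the minimax sample complexity, up to a factor $O(\ln|\mathcal M|)$ at constant confidence. So does a linear program over pairs of models. The least witness rank attainable with an approximate planner is, within a factor of two, the number of batches needed to learn from polynomially many episodes. For regret, two posterior samples per episode attain every polynomial minimax rate from $\sqrt T$ upward, up to logarithmic factors, while one sample does not.

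## 1 Introduction

Much of the theory of RL with function approximation identifies a structural condition and then analyzes an algorithm under it. Examples include Bellman rank (Jiang et al., 2017), witness rank (Sun et al., 2019) and bilinear classes (Du et al., 2021). Agarwal and Zhang (2022) unified many model-based results of this kind. Their algorithm, Model-based Optimistic Posterior Sampling (MOPS), passes one or two posterior samples to a *policy generator*, and it is sample-efficient whenever the generator has a small *decoupling coefficient*.

These conditions are usually regarded as only sufficient. There are easy classes on which posterior sampling with optimal policies is exponentially slow (Foster et al., 2023b). General characterizations instead use the decision-estimation coefficient (DEC), which maximizes over mixtures of models and leads to a minimax problem in each episode. This leaves a basic question: is there a learnable class that has no low-rank or decoupling structure at all?

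We prove that there is none. For an arbitrary finite class, we show the following.

- **Decoupling measures sample complexity.** If any learner succeeds with $n$ episodes, then some one-sample generator has decoupling coefficient at most $96n$. A linear program over pairs of models gives an equally tight characterization (Theorem 1).
- **Rank measures adaptivity.** A learner with $B$ batches yields a witness factorization of rank $B+1$. A factorization of rank $d$ yields a learner with $2d$ batches (Theorem 2).
- **Two samples are right for regret.** MOPS with a two-sample generator has $\tilde O(\sqrt T)$ regret whenever any algorithm does. For one-sample generators, the best general exponent is $2/3$ (Theorem 3).

None of these comparisons depends on the horizon or on the number of states or actions.

The idea is easiest to see without noise. Fix a good learner, and attach to each model $M$ the policies that the learner would try if $M$ were true. This imagined run follows the real run until $M$ first mispredicts an observation. Of any two models, the one that departs later performs the experiment that refutes the other. For two independent samples, this symmetry gives decoupling. Grouping models by their departure time gives low rank.

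## 2 Related work

**Structural conditions.** Du et al. (2021), Zhong et al. (2022) and Chen et al. (2022) allow each hypothesis to carry exploration policies, and prove that the resulting conditions are sufficient. Chen et al. also show that such conditions bound the DEC. Our main contribution is the converse. Batch complexity has been studied for linear MDPs (Huang et al., 2022) and bounded above under eluder conditions (Xiong et al., 2023). We know of no earlier characterization of it for arbitrary classes.

**Posterior sampling.** The optimistic posterior and its online analysis are due to Zhang (2022) and Agarwal and Zhang (2022). We also use the information-theoretic argument of Russo and Van Roy (2016). Foster et al. (2023b) and Neu et al. (2024) obtain general guarantees by optimizing against the whole optimistic posterior, whereas our generators see at most two samples. Attaching an experiment to each hypothesis goes back to Chernoff (1959), and comparing two samples to Seung et al. (1992).

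**Query complexity.** Running a learner on a hypothetical target is a classical way to extract certificates in exact learning (Hegedüs, 1995). Our linear program is a Hellinger version of the classical adversary bound for noiseless queries (Aaronson, 2006; Laplante and Magniez, 2008; Anshu et al., 2021). In that setting, Aaronson and Ben-David (2016) relate query measures on small domains, and Arunachalam et al. (2019) combine the quantum adversary bound with an entropy argument to obtain learners.

**Relationship with the DEC.** The DEC (Foster et al., 2021) and its refinements (Foster et al., 2023a; Chen et al., 2024) characterize sample complexity up to an estimation factor such as $\ln|\mathcal M|$. They take a supremum over reference models in the convex hull of $\mathcal M$, and Foster et al. (2023a) show that such improper references are fundamental to the DEC. Theorem 1 has the same gap, but its linear program involves only members of $\mathcal M$, two at a time.

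## 3 Setting and Preliminaries

Let $\mathcal M$ be a finite class of at least two episodic MDPs with a common initial distribution. Each model specifies the laws of transitions and rewards, and the total reward of an episode lies in $[0,1]$. The true model $M_\star$ belongs to $\mathcal M$. We take the state, action and reward sets to be finite, but arbitrarily large. We write $\omega=\ln|\mathcal M|$.

Let $\Pi$ be the set of deterministic policies. The law of the trajectory under $\pi$ in $M$ is $M(\pi)$, and its expected total reward is $V_M(\pi)$. Put $V_M=\max_\pi V_M(\pi)$. A subscript $\star$ refers to $M_\star$. Functions of $\pi$ extend linearly to nonnegative measures on $\Pi$. We write $|\nu|$ for total mass and $\wedge$ for the pointwise minimum.

With $D_H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, define
$$\ell(M,\pi)=D_H^2\big(M(\pi),M_\star(\pi)\big).$$
We use the standard inequalities $D_H^2/2\le \mathrm{TV}\le D_H$ and $D_H^2\le \mathrm{KL}$. Since $Q\le 2P+2(\sqrt Q-\sqrt P)^2$ pointwise, every $f$ with values in $[0,1]$ satisfies
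$$\mathbb E_Q f\le 2\,\mathbb E_P f+2D_H^2(P,Q).\tag{1}$$

**Learners.** A *task* consists of a finite output set $\mathcal Y$ and losses $F_M:\mathcal Y\to[0,1]$, which we also extend linearly. For PAC RL, $\mathcal Y=\Pi$ and $F_M(\pi)=\mathbf 1\{V_M-V_M(\pi)>\epsilon\}$.

An $n$-episode learner draws a seed, chooses $\pi_1,\dots,\pi_n$ adaptively, and returns an output. Its *transcript* consists of the seed and the $n$ trajectories, and determines all its choices. The transcript has law $\mathbb P_M$ in model $M$, with expectation $\mathbb E_M$. The sample complexity $N(\delta)$ is the least $n\ge1$ for which some learner has expected loss at most $\delta$ in every model.

A learner has $B$ *batches* if the episodes are split into $B$ fixed consecutive blocks, and each policy depends only on the seed and on earlier blocks. An unrestricted learner has $B=n$. The regret over $n$ episodes is $\mathbb E\sum_t(V_\star-V_\star(\pi_t))$, and $R(n)$ is its minimax value. Restarting a learner shows that $R(2n)\le2R(n)$.

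We need a chain rule of the type proved by Jayram (2009) and Foster et al. (2024). Appendix A gives a short proof.

**Lemma 1.** *Let $P,Q$ be laws of a finite sequence, given by transition kernels $P_t,Q_t$, and let $\sigma$ be a stopping time. Let $P^\sigma,Q^\sigma$ be the laws of the stopped sequence, and put $L=Q^\sigma/P^\sigma$ and $S=\mathbb E_P\sum_{t\le\sigma}D_H^2(P_t,Q_t)$. Then*
$$P(L<1/4)\le4S\qquad\text{and}\qquad D_H^2(P^\sigma,Q^\sigma)\le4S.$$

## 4 Posterior Sampling with Simulated Learners

A *$k$-sample generator* is a fixed map $G:\mathcal M^k\to\Delta(\Pi)$. It may depend on the class, but it sees neither the data nor the episode number. We write $\pi_{\rm gen}(p)$ for the mean of $G(M_1,\dots,M_k)$ under independent draws $M_i\sim p$. We use the full-trajectory form of MOPS.

> **Algorithm 1 (MOPS).** Input: a generator $G$ and an optimism coefficient $\gamma\in[0,1/2]$. For $t=1,\dots,T$:
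>
> 1. Set $p_t(M)\propto\exp\sum_{s<t}\big(\gamma V_M+\tfrac12\ln M(\pi_s)(z_s)\big)$.
> 2. Draw $\pi_t\sim\pi_{\rm gen}(p_t)$, execute it, and observe the trajectory $z_t$.

**The simulation generator.** Given an $n$-episode learner, define
$$q_M(\pi)=\frac1n\sum_{t=1}^n\mathbb P_M(\pi_t=\pi),\qquad o_M=\text{the law of the output under }\mathbb P_M.\tag{2}$$
To sample from $q_M$, simulate the learner once in $M$ and take the policy from a random episode.

**The overlap generator.** Fix $K\ge0$. For $0\le k\le K$, let $q^k_M$ be given by (2) for a learner with regret at most $R(2^k)$ over $2^k$ episodes. Given two models $M,M'$, put $\nu^k=q^k_M\wedge q^k_{M'}$ and $\nu^{K+1}=0$. Let $J$ be the largest $k$ with $|\nu^k|\ge1/8$. It exists because $q^0_M$ does not depend on $M$. Set
$$G(M,M')=\frac{\nu^J+\nu^{J+1}}{|\nu^J|+|\nu^{J+1}|}.\tag{3}$$
This generator plays policies common to both imagined runs, at the time scale where the runs separate.

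## 5 Main Result

**Definition 1 (Decoupling and overlap coefficients).** Fix a task and $\delta>0$. Each coefficient is the smallest $c\in[0,\infty]$ for which some family $q_M\in\Delta(\Pi)$, $o_M\in\Delta(\mathcal Y)$ satisfies the stated condition.

- $\mathrm{dc}(\delta)$: for all $M_\star\in\mathcal M$ and $p\in\Delta(\mathcal M)$,
$$\mathbb E_{M\sim p}F_\star(o_M)\le\delta+c\,\mathbb E_{M,M'\sim p}\,\ell(M,q_{M'}).$$
- $\mathrm{ov}(\delta)$: for all $M,M'\in\mathcal M$,
$$F_{M'}(o_M)\le\delta+c\sum_\pi(q_M\wedge q_{M'})(\pi)\,D_H^2\big(M(\pi),M'(\pi)\big).$$

The first condition is the Hellinger decoupling of Agarwal and Zhang with exponent one and the task loss on the left, optimized over one-sample generators. Lemma 1 bounds $\ell$ by four times the expected sum of one-step squared Hellinger errors, so the condition also implies decoupling against that sum. The second condition involves no distribution over models.

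**Theorem 1 (Decoupling characterizes sample complexity).** *For every class, task and $\delta>0$, and for $\mathsf c$ equal to either $\mathrm{dc}$ or $\mathrm{ov}$,*
$$\mathsf c(2\delta)\le96\,N(\delta)\qquad\text{and}\qquad N(2\delta)\le1+\frac{4\,\mathsf c(\delta)\ln|\mathcal M|}{\delta}.$$
*For $\mathrm{dc}$, the second bound is attained by MOPS with $\gamma=0$ and one sample per episode.*

The overlap coefficient is the value of a linear program with $O(|\mathcal M|^2|\Pi|+|\mathcal M||\mathcal Y|)$ variables: substitute $w_M=cq_M$ and introduce a variable for each minimum. Dual solutions therefore certify lower bounds, and by Theorem 1 this method is nearly complete for every class.

Both bounds are tight. Take models $\theta\in\{0,1\}^m$, with one "guess" policy for each string, which pays 1 exactly when the string is $\theta$. Consider PAC RL with $\epsilon=1/2$. Averaging either condition over uniformly drawn models gives $\mathsf c(\delta)\ge(1-\delta-2^{-m})2^m/4$, while $N(\delta)\le2^m$. Now add reward-free policies that reveal any chosen parity of $\theta$. Taking $q_M$ uniform on these gives $\mathsf c(\delta)\le1$. Yet $N(1/2)\ge m-1$, because each episode reveals one bit.

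### Proof of Theorem 1

The main step concerns three models at a time. It is proved in Appendix B.

**Proposition 1 (Three-model inequality).** *Fix an $n$-episode learner, models $M,M',M_\star$, and a function $f$ of the transcript with values in $[0,1]$. With $q$ as in (2) and $\nu=q_M\wedge q_{M'}$,*
$$\mathbb E_Mf\le2\,\mathbb E_\star f+64n\,\ell(M,\nu)+32n\,\ell(M',\nu).$$

Bound $\nu$ by $q_{M'}$ in the first loss and by $q_M$ in the second. Averaging over $M,M'\sim p$ gives
$$\mathbb E_{M\sim p}\,\mathbb E_Mf\le2\,\mathbb E_\star f+96n\,\mathbb E_{M,M'\sim p}\,\ell(M,q_{M'}).\tag{4}$$

We also need the online guarantee of Agarwal and Zhang. Appendix A proves the version for full trajectories.

**Proposition 2 (Convergence of the posterior).** *For any generator, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbb E\,\mathbb E_{M\sim p_t}\Big[\tfrac14\ell\big(M,\pi_{\rm gen}(p_t)\big)-\gamma(V_M-V_\star)\Big]\le\omega+\gamma^2T.$$

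*Proof of Theorem 1.* Take a learner with $N(\delta)$ episodes and loss at most $\delta$, and let $f$ be the loss of its output in $M_\star$. Then $\mathbb E_Mf=F_\star(o_M)$ and $\mathbb E_\star f\le\delta$. Inequality (4) bounds $\mathrm{dc}(2\delta)$, and Proposition 1 with $M_\star=M'$ bounds $\mathrm{ov}(2\delta)$.

For the other direction, let $(q_M,o_M)$ attain $c=\mathsf c(\delta)<\infty$, and put $T=1+\lfloor4c\omega/\delta\rfloor$. For $\mathrm{dc}$, run Algorithm 1 with $G(M)=q_M$ and $\gamma=0$. Draw $t$ uniformly, draw $M\sim p_t$, and output a draw from $o_M$. By Proposition 2, the expected loss is at most $\delta+4c\omega/T\le2\delta$.

For $\mathrm{ov}$, draw the true model from an arbitrary prior and use the same procedure, with $p_t$ the exact Bayes posterior. Let $\bar q_t$ and $\bar M_t(\pi)$ be the posterior means of $q_M$ and $M(\pi)$. Given the history, the true model is distributed as an independent draw $M'\sim p_t$. At each policy,
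$$(q_M\wedge q_{M'})\,D_H^2(M,M')\le2q_{M'}D_H^2(M,\bar M_t)+2q_MD_H^2(M',\bar M_t).$$
The conditional expected loss of the output for round $t$ is therefore at most
$$\delta+4c\;\mathbb E_{\pi\sim\bar q_t}\mathbb E_{M\sim p_t}\mathrm{KL}\big(M(\pi)\,\|\,\bar M_t(\pi)\big).$$
The last expectation is the information that episode $t$ provides about the true model. In expectation, these terms sum to at most $\omega$. So the Bayes risk is at most $2\delta$ for every prior. There are finitely many deterministic learners, and the minimax theorem gives a randomized one with loss at most $2\delta$ in every model. ∎

One need not know a learner to find a good generator. By Proposition 1, the $|\mathcal M|^3$ linear constraints
$$F_\star(o_M)\le2\delta+\ell(M,w_{M'})+\ell(M',w_M)$$
have a solution with $|w_M|=64N(\delta)$ for all $M$. Normalizing any such solution gives a generator with decoupling coefficient at most $128N(\delta)$ at level $2\delta$.

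## 6 Structural Consequences

### 6.1 Witness rank and the number of batches

A *planner* is a map $M\mapsto\pi_M\in\Delta(\Pi)$. Call a learner *$\epsilon$-accurate* if its output policy has expected suboptimality at most $\epsilon\in(0,1)$ in every model. Such a learner defines the planner
$$\pi_M=(1-\epsilon)\,o_M+\epsilon\,q_M,\tag{5}$$
which is $2\epsilon$-optimal in $M$. This small amount of slack makes ordinary posterior sampling sample-efficient on every learnable class.

**Corollary 1.** *If the learner uses $n$ episodes, then Algorithm 1 with $G(M)=\pi_M$ and $\gamma=0$ has regret at most $3\epsilon T+384\,n\omega/\epsilon$.*

*Proof.* Apply (4) to the suboptimality of the output. Use $V_\star(\pi_M)\ge V_\star(o_M)-\epsilon$ and $q_{M'}\le\pi_{M'}/\epsilon$, and then Proposition 2. ∎

The same planner exposes a low-rank structure.

**Definition 2 (Witness factorization).** For a planner and a true model, put
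$$\mathcal E(M)=V_M-V_\star(\pi_M),\qquad W(M,M')=\mathbb E_{\pi\sim\pi_M}\mathrm{TV}\big(M'(\pi),M_\star(\pi)\big).$$
For $\kappa\in(0,1]$, the class has a *$(d,\kappa,\epsilon)$-factorization* if there is a planner with the following property. For every $M_\star\in\mathcal M$ there are maps $\psi,u:\mathcal M\to\mathbb R^d$ such that, for all $M,M'$,
$$\kappa\big(\mathcal E(M)-\epsilon\big)\le|\langle\psi(M),u(M)\rangle|,\qquad|\langle\psi(M),u(M')\rangle|\le W(M,M').$$

For the exact planner, $\mathcal E(M)$ is the Bellman error summed over levels. The misfit $W$ is at most the expected sum of one-step total variation errors. Definition 2 is thus an on-policy, full-trajectory form of the factorization of Sun et al. (2019), with additive slack $\epsilon$. As in Du et al. (2021), the Bellman error is dominated only on the diagonal.

**Theorem 2 (Rank characterizes adaptivity).** *For every class and $\epsilon\in(0,1)$:*

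*(a) If an $\epsilon$-accurate learner uses $n$ episodes in $B$ batches, then the planner (5) gives a $(B+1,\kappa,17\epsilon)$-factorization with*
$$\kappa=\frac{\epsilon^2}{384\,nB^2\ln(2B)}.$$

*(b) A $(d,\kappa,\epsilon)$-factorization gives a $4\epsilon$-accurate learner with $2d$ batches and $O\big(d^4(\kappa\epsilon)^{-4}\ln(d|\mathcal M|/\epsilon)\big)$ episodes. This learner executes only the policies $\pi_M$.*

The proof is in Appendix C. Taking $B=n$ shows that a family of classes with polynomial $\ln|\mathcal M|$ is polynomially learnable if and only if it has factorizations with polynomial $d$ and $1/\kappa$. Moreover, the least rank with polynomial $1/\kappa$ and the least number of batches with polynomially many episodes agree within a factor of two, after rescaling $\epsilon$ by a constant.

The freedom to plan approximately is essential. In the parity example, the exact planner only guesses, and a learner that only guesses needs $\Omega(2^m)$ episodes. By part (b), $d/\kappa$ must be exponential for that planner at small constant $\epsilon$.

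### 6.2 Regret and the number of posterior samples

For regret, we establish decoupling with the optimistic value on the left and exponent $1/2$. Define
$$D_K=\sum_{k=0}^K\Big(1+\frac{R(2^k)^2}{2^k}\Big).$$

**Proposition 3.** *For the generator (3), every $p\in\Delta(\mathcal M)$ and every $M_\star$,*
$$\mathbb E_{M\sim p}V_M-V_\star\big(\pi_{\rm gen}(p)\big)\le\frac{16R(2^K)}{2^K}+385\sqrt{D_K\,\mathbb E_{M\sim p}\,\ell\big(M,\pi_{\rm gen}(p)\big)}.$$

**Theorem 3 (Two samples are sufficient and necessary).**

*(a) For $T\ge\omega$, Algorithm 1 with the generator (3) and $\gamma=\frac1{386}\sqrt{\omega/(D_KT)}$ has regret at most*
$$16\,T\,2^{-K}R(2^K)+772\sqrt{D_KT\omega}.$$

*(b) For every $n$, Algorithm 1 with $\gamma=0$ and a suitable one-sample generator has regret at most $2TR(n)/n+384\,n\omega$.*

*(c) For every $T=k^3$ with $k\ge2$, there is a class of $k^2$ models with $R(n)\le\sqrt n$ for all $n$, on which every one-sample generator has worst-case regret at least $T^{2/3}/12$. This holds however the models passed to the generator are chosen.*

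The proofs are in Appendix D. Suppose that $R(n)\le An^\beta$ for all $n$, where $A\ge1$, and choose $2^K\in[T/\omega,2T/\omega)$. Part (a) gives regret $O(A\sqrt{T\omega\ln(2T)})$ for $\beta=1/2$, and $O_\beta(AT^\beta\omega^{1-\beta})$ for $1/2<\beta<1$. In particular, MOPS inherits every such bound proved through the DEC, up to logarithmic factors. For $\beta=1/2$, parts (b) and (c) show that the best general exponent with one sample is exactly $2/3$.

## 7 Conclusion

Once the generator or planner may be chosen, decoupling and witness rank describe all learnable finite classes. The first measures the number of episodes and the second the number of batches.

These results are statistical. The generators depend on the class, and the linear programs scale with $|\Pi|$, which is typically exponential. The necessity proofs do not use finiteness of $\mathcal M$, but the sufficiency proofs pay $\ln|\mathcal M|$. It remains open whether a single factorization can capture the exact tradeoff between episodes and batches, which Theorem 2 gives only up to polynomial factors in the number of episodes.

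## Appendix A. Hellinger distance and online learning

**Proof of Lemma 1.** For two laws $P',Q'$, the variable $y=\sqrt{Q'/P'}$ satisfies $\mathbb E_{P'}y^2\le1$ and $\mathbb E_{P'}y=1-D_H^2(P',Q')/2$. For $c\in[0,1]$, expanding the square gives
$$\mathbb E_{P'}(1-cy)^2\le(1-c)^2+cD_H^2(P',Q').$$
Since $(1-cy)_+$ is nonincreasing in $c$, it follows that for all $c\ge0$,
$$\mathbb E_{P'}(1-cy)_+^2\le(1-c)_+^2+D_H^2(P',Q').$$
Apply this conditionally at each step up to $\sigma$, with $c$ equal to a constant $c_0$ times the square root of the current likelihood ratio. We obtain
$$\mathbb E_P(1-c_0\sqrt L)_+^2\le(1-c_0)_+^2+S.$$
Taking $c_0=1$ gives the first claim. For the second, take $c_0=1/2$ and use $(2-z)_+^2\ge3-2z$. Then $3-2\mathbb E_P\sqrt L\le1+4S$, and $D_H^2(P^\sigma,Q^\sigma)=2-2\mathbb E_P\sqrt L\le4S$. ∎

**Proof of Proposition 2.** Put $\Delta_M=V_M-V_\star$ and
$$Z_t=\frac1{|\mathcal M|}\sum_M\prod_{s<t}e^{\gamma\Delta_M}\sqrt{\frac{M(\pi_s)(z_s)}{M_\star(\pi_s)(z_s)}}.$$
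Then $Z_1=1$ and $Z_{T+1}\ge1/|\mathcal M|$. Conditionally on the past, the inequality $\ln x\le x-1$ gives
$$\mathbb E\ln\frac{Z_{t+1}}{Z_t}\le\mathbb E_{M\sim p_t}\Big[e^{\gamma\Delta_M}\Big(1-\tfrac12\ell\big(M,\pi_{\rm gen}(p_t)\big)\Big)\Big]-1.$$
Use $1/2\le e^x\le1+x+x^2$ for $|x|\le1/2$, and sum over $t$. ∎

## Appendix B. Departure times and proof of Proposition 1

Fix an $n$-episode learner, possibly batched, and a true model. The *departure time* $\tau_M$ is the first episode $t$ that ends a batch and at which the transcript so far, $v$, satisfies $\mathbb P_M(v)<\mathbb P_\star(v)/4$. If there is no such episode, put $\tau_M=\infty$. All these stopping times are defined on the same transcript.

**Lemma 2.** *Let $\sigma=\tau_M\wedge\tau_{M'}\wedge n$ and $\nu=q_M\wedge q_{M'}$. For every policy $\pi$ and every model $M''$:*

1. $\mathbb E_\star\sum_{t\le\sigma}\mathbf 1\{\pi_t=\pi\}\le4n\,\nu(\pi)$.
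2. $\mathbb P_\star(\tau_{M''}\le\sigma)\le16n\,\ell(M'',\nu)$.
3. $D_H^2(\mathbb P^\sigma_{M''},\mathbb P^\sigma_\star)\le16n\,\ell(M'',\nu)$.

*Proof.* The event $\{t\le\sigma,\ \pi_t=\pi\}$ is determined by the transcript $v$ at the start of the batch containing $t$. On this event, $\mathbb P_\star(v)\le4\mathbb P_M(v)$. Its $\mathbb P_\star$-probability is therefore at most $4\mathbb P_M(\pi_t=\pi)$. Summing over $t$ gives the bound $4nq_M(\pi)$. The same holds for $M'$, which proves part 1.

It follows that $\mathbb E_\star\sum_{t\le\sigma}\ell(M'',\pi_t)\le4n\,\ell(M'',\nu)$. The seed has the same law in all models, so it contributes no Hellinger distance. Lemma 1 at time $\sigma\wedge\tau_{M''}$ gives part 2, and at time $\sigma$ it gives part 3. ∎

**Proof of Proposition 1.** Let $\tilde f=1$ if $\tau_M\wedge\tau_{M'}\le n$, and $\tilde f=f$ otherwise. Then $\tilde f\ge f$, and $\tilde f$ depends only on the transcript stopped at $\sigma$. By (1),
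$$\mathbb E_Mf\le\mathbb E_M\tilde f\le2\,\mathbb E_\star f+2\,\mathbb P_\star(\tau_M\le\sigma)+2\,\mathbb P_\star(\tau_{M'}\le\sigma)+2D_H^2(\mathbb P_M^\sigma,\mathbb P_\star^\sigma).$$
Apply Lemma 2 to the last three terms. ∎

## Appendix C. Proof of Theorem 2

### C.1 From batches to rank

Fix $M_\star$. We construct $B+1$ disjoint groups of models with two properties. Every ungrouped model has $\mathcal E(M)\le17\epsilon$. Any $M,M'$ in the same group, possibly equal, have $W(M,M')\ge\kappa$. The factorization is then $\psi(M)=e_g$ and $u(M)=\kappa e_g$ for $M$ in group $g$, with $\psi=u=0$ on ungrouped models.

Call $M$ *near* if $D_H^2(\mathbb P_M,\mathbb P_\star)\le\epsilon$, and *far* otherwise.

**Near models.** Applying (1) to the suboptimality of the output shows that, for any $M,M'$,
$$V_{M'}-V_{M'}(\pi_M)\le3\epsilon+2D_H^2(\mathbb P_M,\mathbb P_{M'}).\tag{6}$$
If $M$ is near and $V_M\le V_\star+12\epsilon$, then (6) with $M'=M_\star$ gives $\mathcal E(M)\le17\epsilon$. We leave these models ungrouped.

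The other near models form one group. Any two of them satisfy $D_H^2(\mathbb P_M,\mathbb P_{M'})\le4\epsilon$, so (6) gives
$$W(M,M')\ge V_{M'}(\pi_M)-V_\star(\pi_M)\ge V_{M'}-11\epsilon-V_\star\ge\epsilon\ge\kappa.$$

**Far models.** For the analysis only, run
$$k=\lceil(2/\epsilon)\ln(4B^2)\rceil\le6\ln(2B)/\epsilon$$
independent copies of the learner in parallel. The combined learner has $B$ batches, $kn$ episodes and the same distributions $q_M$. Probabilities and departure times now refer to it.

For far $M$, the final likelihood ratio $L$ satisfies $\mathbb E_\star\sqrt L\le(1-\epsilon/2)^k\le1/(4B^2)$. By Markov's inequality,
$$\mathbb P_\star(\tau_M=\infty)\le\mathbb P_\star(\sqrt L\ge1/2)\le\frac1{2B^2}.\tag{7}$$

Let $b_M$ be the index of the batch ending at $\tau_M$, with $b_M=B$ if $\tau_M=\infty$. Divide $[1,B]$ into $B$ intervals of length $1-1/B$, and group the far models by the interval containing $\mathbb E_\star b_M$.

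Take $M,M'$ in one group and put $X=b_{M'}-b_M$. Then $\mathbb E_\star X\le1-1/B$. Since $X$ is an integer and $X\ge1-B$, we have $X\ge1-B\,\mathbf 1\{X\le0\}$. Hence $\mathbb P_\star(X\le0)\ge1/B^2$.

If $X\le0$ and $\tau_{M'}<\infty$, then $\tau_{M'}\le\sigma$. By (7) and part 2 of Lemma 2,
$$\frac1{2B^2}\le\mathbb P_\star(\tau_{M'}\le\sigma)\le16kn\,\ell(M',q_M).$$
Finally, $W(M,M')\ge\frac\epsilon2\,\ell(M',q_M)\ge\epsilon/(64knB^2)\ge\kappa$. ∎

### C.2 From rank to batches

We use optimistic elimination and a volume argument, following Sun et al. (2019) and Du et al. (2021). Large batches remove the usual logarithm from the number of rounds. Put
$$\rho=\kappa\epsilon,\qquad\eta=\frac{\rho^2}{4d^{3/2}},\qquad\lambda=\ln\frac{4d|\mathcal M|}{\epsilon},\qquad m=\Big\lceil\frac{3\lambda}{\eta^2}\Big\rceil.$$

In batch $j=1,\dots,2d$, let $M_j$ maximize $V_M$ over the surviving models, and execute $m$ independent draws from $\pi_{M_j}$. Retain the survivors whose log-likelihood on this batch is within $\lambda$ of the best survivor's. At the end, choose any survivor $\hat M$ and output a draw from the $\pi_{M_j}$ that maximizes $V_{\hat M}(\pi_{M_j})$.

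Let $L$ be the likelihood ratio of $M$ to $M_\star$ on batch $j$. Conditionally on the past, Markov's inequality gives
$$\Pr(L>e^\lambda)\le e^{-\lambda},\qquad\Pr(L\ge e^{-\lambda})\le e^{\lambda/2-m\,\ell(M,\pi_{M_j})/2}.$$
The second bound is at most $e^{-\lambda}$ when $\ell(M,\pi_{M_j})\ge\eta^2$. So, with probability at least $1-\epsilon$, the true model always survives and every survivor $M$ of batch $j$ has $W(M_j,M)\le\eta$. We work on this event.

Suppose that $\mathcal E(M_j)>2\epsilon$ for all $j$. The $2d\times2d$ matrix $A_{ij}=\langle\psi(M_i),u(M_j)\rangle$ has rank at most $d$ and entries in $[-1,1]$. Also $|A_{jj}|\ge\rho$, and $|A_{ij}|\le\eta$ for $i<j$.

Among its rows, choose a basis of maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $A_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in[-1,1]^d$.

Let $\Sigma_j=2\eta^2I+\sum_{i<j}x_ix_i^\top$. Then $y_j^\top\Sigma_jy_j\le4d\eta^2$, and Cauchy–Schwarz gives
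$$x_j^\top\Sigma_j^{-1}x_j\ge a:=\frac{\rho^2}{4d\eta^2}.$$
The matrix determinant lemma and the AM–GM inequality now give
$$(1+a)^{2d}\le\frac{\det\Sigma_{2d+1}}{\det\Sigma_1}\le\Big(1+\frac d{\eta^2}\Big)^d=(1+a^2)^d,$$
which is impossible for $a>0$.

Some $j$ therefore has $V_\star(\pi_{M_j})\ge V_{M_j}-2\epsilon\ge V_\star-2\epsilon$. The model $\hat M$ evaluates each $\pi_{M_j}$ within $\eta$, so the selection loses at most $2\eta\le\epsilon$. The failure event contributes at most another $\epsilon$. ∎

## Appendix D. Proofs of the regret results

### D.1 Proof of Proposition 3

Let $M,M',M''\sim p$ be independent. Write
$$G=G(M,M'),\qquad\bar q=\mathbb E\,G,\qquad I=\mathbb E\,\ell(M'',\bar q),\qquad\alpha_k=\Pr(J=k),\qquad\epsilon_k=2^{-k}R(2^k).$$
The sequence $\epsilon_k$ is nonincreasing. The denominator of (3) lies in $[1/8,9/8]$, so
$$\tfrac89\,\nu^{J+1}\le G\le8(\nu^J+\nu^{J+1}).\tag{8}$$
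The quantity to bound is $\mathbb E[V_M-V_M(G)]+\mathbb E[V_M(G)-V_\star(G)]$.

**Step 1: separation provides information.** We claim that
$$I\ge\frac1{576}\sum_{k<K}2^{-k}\alpha_k^2.\tag{9}$$
Fix $k<K$ and consider the learner with $n=2^{k+1}$ episodes. Draw its transcript from $\mathbb P_\star$, independently of the three models, and let $\sigma=\tau_M\wedge\tau_{M'}\wedge n$.

For each pair with $J=k$, part 1 of Lemma 2 gives $\mathbb E_\star\sigma\le4n|\nu^{k+1}|<n/2$. Hence the event $E=\{J=k,\ \sigma<n\}$ has probability at least $\alpha_k/2$.

Given the transcript, let $\Phi$ be the distribution function of $\tau_{M''}$, and put $U=\Phi(\tau_M)\wedge\Phi(\tau_{M'})$. The three departure times have the same conditional law, so $\Pr(\Phi(\tau_M)\le s)\le s$ and $\Pr(U\le s)\le2s$. On $E$ we have $U=\Phi(\sigma)$. Therefore
$$\Pr(J=k,\ \tau_{M''}\le\sigma)\ge\mathbb E[U\mathbf 1_E]\ge\int_0^1\big(\Pr(E)-2s\big)_+ds=\frac{\Pr(E)^2}4\ge\frac{\alpha_k^2}{16}.$$
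By (8) and part 2 of Lemma 2,
$$\mathbb E\big[\mathbf 1\{J=k\}\,\ell(M'',G)\big]\ge\frac89\cdot\frac1{16n}\cdot\frac{\alpha_k^2}{16}=\frac{\alpha_k^2}{576\cdot2^k}.$$
Summing over $k$ proves (9).

**Step 2: regret in the sampled model.** The gap $V_M-V_M(\pi)$ is nonnegative, and its mean under $q_M^k$ is at most $\epsilon_k$. Since $\nu^k\le q^k_M$, inequality (8) gives $V_M-V_M(G)\le16\epsilon_J$. By Cauchy–Schwarz and (9),
$$\mathbb E[V_M-V_M(G)]\le16\epsilon_K+16\sum_{k<K}\alpha_k\epsilon_k\le16\epsilon_K+384\sqrt{I\sum_{k<K}2^k\epsilon_k^2}.$$

**Step 3: transfer to the true model.** Let $g_M=\mathbb E_{M'\sim p}G(M,M')$. By (8), every $g_M$ is bounded by the same measure $\mu=8\sum_{k\le K}\mathbb E_{M'\sim p}q^k_{M'}$, whose mass is $8(K+1)$. The second sample thus supplies a coverability condition in the sense of Xie et al. (2023). In particular, $\mathbb E\,g_M(\pi)^2\le\mu(\pi)\bar q(\pi)$. Using $|V_M(\pi)-V_\star(\pi)|\le\sqrt{\ell(M,\pi)}$ and Cauchy–Schwarz,
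$$\mathbb E[V_M(G)-V_\star(G)]\le\sqrt{I\sum_{\pi:\,\bar q(\pi)>0}\frac{\mathbb E\,g_M(\pi)^2}{\bar q(\pi)}}\le\sqrt{8(K+1)I}.$$

Add Steps 2 and 3, and apply Cauchy–Schwarz with $384^2+8\le385^2$. ∎

### D.2 Proof of Theorem 3

**(a)** Apply Proposition 3 to each $p_t$, and use $385\sqrt{D_KI}\le I/(4\gamma)+385^2\gamma D_K$. By Proposition 2, the regret is at most
$$16T\epsilon_K+\frac\omega\gamma+\gamma T(1+385^2D_K).$$
Since $1+385^2D_K\le386^2D_K$, the stated $\gamma$ gives the claim.

**(b)** Use the generator (2) for a learner with regret at most $R(n)$. Apply (4) to $f=\frac1n\sum_t(V_\star-V_\star(\pi_t))$, for which $\mathbb E_Mf=V_\star-V_\star(q_M)$ and $\mathbb E_\star f\le R(n)/n$. Then sum over episodes using Proposition 2.

**(c)** There are $k^2$ arms and one safe action. In model $i$, arm $i$ pays 1 and the other arms pay 0. The safe action pays $1-1/k$. With probability $1/k^2$ it leads to a state revealing $i$, and otherwise it reveals nothing. Playing it until $i$ is revealed gives $R(n)\le\min(n,k^2)/k\le\sqrt n$.

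Fix any generator $M\mapsto q_M$. Suppose first that some arm $i$ has $q_M(i)\le1/2$ for all $M$. Then the regret in model $i$ is at least $T/(2k)=k^2/2$.

Otherwise, each arm has mass greater than $1/2$ under some $q_M$. There are as many models as arms, so every $q_M$ pulls an arm with probability greater than $1/2$. Let $m=\lfloor k^2/2\rfloor$, and consider an $m$-episode run in which every arm pays 0 and nothing is revealed. It makes at least $m/2$ arm pulls in expectation.

Draw the true model uniformly and couple the real run to this one. Conditionally on the artificial run, each episode pulls the correct arm or reveals it with probability $1/k^2$. The runs therefore agree throughout with conditional probability at least $1/2$, in which case every arm pull costs 1. The average regret over the models is at least $m/4\ge k^2/12=T^{2/3}/12$. ∎
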